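\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Zeroth-Order Optimistic Gradient Descent Ascent with Random Reshuffling: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maheshwari, Chiu, Mazumdar, Sastry and Ratliff gave a non-asymptotic rate for a gradient-free optimistic method with random reshuffling on convex-concave finite sums. Their analysis uses proximal point approximations, couplings of permutations and Wasserstein distances. We obtain the rate from three elementary inequalities, which hold for every ordering of the data. The theorem as printed needs four corrections. We show by example that each is necessary, and prove the corrected theorem with its explicit constants and without its upper bound on the step size.
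\end{abstract}

\section{Introduction}

A learner facing strategic or adversarial data can often evaluate its loss on a data point but cannot differentiate it. For this setting, Maheshwari et al.\ \cite{MCMSR} proposed a zeroth-order Optimistic Gradient Descent Ascent algorithm with Random Reshuffling (OGDA-RR). Their main result, Theorem 4.1, bounds the number of epochs needed to reach a given expected gap.

The update direction of this algorithm depends on the past in two ways. It reuses the previous search direction, which has already influenced the current iterate. It also draws its components without replacement. The proof in \cite{MCMSR} writes the update as a perturbed proximal point step and treats four error terms. It then controls the sampling bias by Kantorovich duality and a coupling of two runs, which are compared through four auxiliary sequences.

Both dependences can be handled by one observation: the iterates move slowly. We test the update direction against the \emph{previous} iterate, which is independent of both search directions in use. The optimistic correction then nearly cancels in expectation. Next we move all the components of an epoch to that epoch's average iterate. There they add up to the full objective, whatever their order.

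\paragraph{Contributions.} We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y}\ L(x,y),\qquad L:=\frac1n\sum_{j=1}^n L_j .
\end{equation}
\begin{enumerate}[label=\Roman*),leftmargin=*,itemsep=0pt]
\item We give a short, self-contained proof of the convergence theorem for OGDA-RR (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:proof}). It follows one run of the algorithm and tracks one quantity, the squared distance to a saddle point.
\item The proof allows arbitrary permutations and any initial step size. It also covers the zeroth-order method without optimism, whose convergence is left as future work in \cite{MCMSR}.
\item The printed statement in \cite{MCMSR} is false if read literally. We correct it in four places and show that no correction can be omitted (Appendix~\ref{app:examples}). These examples play no part in the convergence proof.
\end{enumerate}

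\section{Related Work}

The ingredients of our argument come from the literature on incremental methods and on one-point gradient estimates. Our contribution is to show that they suffice for OGDA-RR. We know of no earlier proof of its rate other than the one in \cite{MCMSR}.

\paragraph{Incremental Methods and Dependent Samples.}
Comparing all the components of a cycle at one common point is the method of Nedi\'c and Bertsekas \cite{NB}. The closest precedent for our Lemma~\ref{lem:epoch} is Lemma 3.1 of Ram, Nedi\'c and Veeravalli \cite{RNV}, which treats cyclic convex minimization with biased stochastic errors. The use of bounded subgradients and averaging for saddle points follows Nedi\'c and Ozdaglar \cite{NO}. Passing to an earlier iterate in order to remove dependence is a standard device for correlated samples; see Duchi et al.\ \cite{DAJJ}. Here a delay of one step is enough.

\paragraph{Zero-Order Methods for Min-Max Optimization.}
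The formula for the mean of the one-point estimator (Proposition~\ref{prop:mean}) is taken from Flaxman, Kalai and McMahan \cite{FKM}. Beznosikov, Novitskii and Gasnikov \cite{BNG} analyze mirror descent for saddle points under one-point feedback, without reshuffling or optimism. They obtain complexity $\epsilon^{-4}$ for nonsmooth objectives and $\epsilon^{-3}$ for smooth ones. Our lower bound concerns only the algorithm and schedule of \cite{MCMSR}.

\paragraph{Random Reshuffling for Min-Max Optimization.}
The coupling in \cite{MCMSR} goes back to Nagaraj, Jain and Netrapalli \cite{NJN} and was adapted to min-max problems by Yu et al.\ \cite{YLMJ}. The proximal view of optimism is that of Mokhtari, Ozdaglar and Pattathil \cite{MOP}. We use neither. Later work \cite{DSM,EVL} shows that sampling without replacement can accelerate first-order min-max methods. The bound studied here does not require the order to be random.

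\section{Preliminaries}

Write $u=(x,y)\in\R^{d_x}\times\R^{d_y}$, $d:=d_x+d_y$ and $[n]:=\{1,\dots,n\}$. Vector norms are Euclidean. The hypotheses are those of \cite{MCMSR}.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\X\subset\R^{d_x}$ and $\Y\subset\R^{d_y}$ are compact convex sets.
\item Each $L_j:\R^d\to\R$ is convex in $x$, concave in $y$ and $G$-Lipschitz, and has an $\ell$-Lipschitz gradient.
\end{enumerate}
\end{assumption}

Let $D$ be the diameter of $\X\times\Y$, and set
\[
M:=\max_{j\in[n]}\ \max_{u\in\X\times\Y}|L_j(u)|,\qquad J(x,y):=(x,-y),\qquad F_j:=J\nabla L_j .
\]
Fix any saddle point $u^\star=(x^\star,y^\star)$ of \eqref{eq:problem}. The \emph{gap function} and its components are
\[
\Delta(u):=L(x,y^\star)-L(x^\star,y),\qquad \Delta_j(u):=L_j(x,y^\star)-L_j(x^\star,y).
\]
Each $\Delta_j$ is convex and $2G$-Lipschitz, $\sum_j\Delta_j=n\Delta$, and $0\le\Delta\le 2M$ on $\X\times\Y$. Convexity in $x$ and concavity in $y$ give
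\begin{equation}\label{eq:cc}
\ip{F_j(u),u-u^\star}\ \ge\ \big(L_j(x,y)-L_j(x^\star,y)\big)+\big(L_j(x,y^\star)-L_j(x,y)\big)=\Delta_j(u).
\end{equation}

\section{Algorithms and Performance}

\subsection{Zero-Order Gradient Estimates}

For a query radius $\varepsilon>0$ and a unit vector $v\in\R^d$, the one-point estimate of $F_j(u)$ is
\[
\hat F_j(u;\varepsilon,v):=\frac d\varepsilon\,L_j(u+\varepsilon v)\,Jv .
\]
For $u\in\X\times\Y$, its norm is at most $d(G+M/\varepsilon)$.

\subsection{The OGDA-RR Algorithm}

Epoch $t=0,\dots,T-1$ uses a step size $\eta^t$, a query radius $\varepsilon^t$, and a permutation $(\sigma^t_0,\dots,\sigma^t_{n-1})$ of $[n]$. The superscript $t$ is always an index. In \cite{MCMSR} the permutations are uniformly random. We only ask that they be independent of the search directions $v_i^t$, which are i.i.d.\ and uniform on the unit sphere. For $i=0,\dots,n-1$, the update is
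\begin{equation}\label{eq:update}
\begin{aligned}
g_i^t&:=\hat F_{\sigma_i^t}(u_i^t;\varepsilon^t,v_i^t)+\hat F_{\sigma_{i-1}^t}(u_i^t;\varepsilon^t,v_i^t)-\hat F_{\sigma_{i-1}^t}(u_{i-1}^t;\varepsilon^t,v_{i-1}^t),\\
u_{i+1}^t&:=\proj_{\X\times\Y}\big(u_i^t-\eta^t g_i^t\big).
\end{aligned}
\end{equation}
The next epoch starts from
\[
(u_0^{t+1},u_{-1}^{t+1},\sigma_{-1}^{t+1},v_{-1}^{t+1}):=(u_n^t,u_{n-1}^t,\sigma_{n-1}^t,v_{n-1}^t).
\]
Initially $u_{-1}^0=u_0^0$ is any feasible point, $\sigma_{-1}^0$ is any index, and $v_{-1}^0$ is one more independent direction. The output is
\[
\tilde u^T:=\frac{\sum_{t<T}\eta^t\,\bar u^t}{\sum_{t<T}\eta^t},\qquad\text{where}\quad \bar u^t:=\frac1n\sum_{i=1}^n u_i^t .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Take any $\eta^0,\varepsilon^0>0$ and $\chi\in(0,1/4)$, and run OGDA-RR with
\[
\eta^t=\eta^0(t+1)^{-3/4+\chi},\qquad \varepsilon^t=\varepsilon^0(t+1)^{-1/4}.
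\]
Put
\begin{align*}
C&:=\max\big\{3ndD\ell,\ \ 6dGn^2+14Gn^2+4nG,\ \ 36nd^2M^2\big\},\\
R&:=\frac{D^2}{2n\eta^0}+\frac{5}{4n}\cdot C\cdot\max\Big\{\varepsilon^0,\frac{\eta^0}{(\varepsilon^0)^2}\Big\}\cdot\frac1\chi .
\end{align*}
Then $\E[\Delta(\tilde u^T)]\le R\,T^{-1/4+\chi}$ for every $T\ge1$. In particular, for every $\epsilon>0$,
\[
T>(R/\epsilon)^{\frac4{1-4\chi}}\quad\Longrightarrow\quad \E[\Delta(\tilde u^T)]<\epsilon .
\]
\end{theorem}

\begin{remark}[Comparison with the printed statement]
Theorem 4.1 of \cite{MCMSR} has the same schedule. It assumes $\eta^0<1/(2\ell)$ and asks that
\[
T>\frac1{\epsilon^4}\left(\frac{3D}{16n}+\frac5{4n}\cdot C'\cdot\max\Big\{\varepsilon^0,\eta^0,\eta^0\varepsilon^0,\frac{\eta^0}{\varepsilon^0},\frac{\eta^0}{(\varepsilon^0)^2}\Big\}\Big(1+\frac1\chi\Big)\right)^{\frac4{1-4\chi}} .
\]
Here $C'$ is a maximum of nine polynomials in $n,d,D,G,\ell$ and $M_L:=\max_{\X\times\Y}|L|$, each of degree one in $d$. Among them are the first two entries of $C$, and $36ndM_L^2$. We have made four corrections.
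\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The estimator includes the sign matrix $J$, so that $y$ ascends.
\item The term $3D/(16n)$ becomes $D^2/(2n\eta^0)$.
\item The entry $36ndM_L^2$ becomes $36nd^2M^2$.
\item The factor $\epsilon^{-4}$ becomes $\epsilon^{-4/(1-4\chi)}$.
\end{enumerate}
The proof in \cite{MCMSR} itself produces the factor $d^2$ and ends with the rate $T^{-1/4+\chi}$, in agreement with (c) and (d). Appendix~\ref{app:examples} shows that the printed statement remains false if any one of (a)--(d) is omitted. All other differences strengthen the theorem, so Theorem~\ref{thm:main} implies the printed statement with exactly these four corrections.
\end{remark}

\section{Conclusion}

The rate of OGDA-RR follows from the short length of its steps and from the fact that an epoch visits each component once. Neither optimism nor the randomness of the order is needed for it. A finer analysis would be required to explain the advantage of reshuffling seen in the experiments of \cite{MCMSR}.

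\appendix

\section{Results for the Proof of Theorem \ref{thm:main}}\label{app:proof}

We condition on all the permutations, so that only the search directions are random.

\subsection{Lemmas for Theorem \ref{thm:main}}

\begin{proposition}[\cite{FKM}]\label{prop:mean}
Let $v$ and $w$ be uniform on the unit sphere and the unit ball of $\R^d$, respectively. For each fixed $u$,
\[
\E\,\hat F_j(u;\varepsilon,v)=F_j^\varepsilon(u):=\E\,F_j(u+\varepsilon w).
\]
The map $F_j^\varepsilon$ is $\ell$-Lipschitz, and $\|F_j^\varepsilon(u)-F_j(u)\|\le\ell\varepsilon$.
\end{proposition}

\begin{proof}
The area of the sphere is $d$ times the volume of the ball. So the divergence theorem gives $d\,\E[f(v)v]=\E\,\nabla f(w)$ for every $C^1$ function $f$. Take $f(w)=L_j(u+\varepsilon w)/\varepsilon$ and apply $J$. The last two claims hold because $F_j$ is $\ell$-Lipschitz.
\end{proof}

The error we allow in epoch $t$ is
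\[
\beta^t:=(3\ell D+6nG)\,\varepsilon^t+40\,d^2M^2\,\frac{\eta^t}{(\varepsilon^t)^2}.
\]
Since $\Delta\le 2M$, only the epochs with $\beta^t<2M$ need an argument.

\begin{lemma}\label{lem:epoch}
Suppose that $\beta^t<2M$. If $t\ge1$, suppose also that $\eta^{t-1}\le2\eta^t$ and $\varepsilon^{t-1}\ge\varepsilon^t$. Then
\[
2n\eta^t\big(\E\,\Delta(\bar u^t)-\beta^t\big)\ \le\ \E\|u_0^t-u^\star\|^2-\E\|u_0^{t+1}-u^\star\|^2 .
\]
\end{lemma}

\begin{proof}
Drop the superscript $t$ and put $\delta:=8dM\eta/\varepsilon$. The hypothesis $\beta<2M$ gives $G\varepsilon\le M/3$ and $\delta\le\varepsilon$. Hence
\[
\|u_{i+1}-u_i\|\ \le\ \eta\|g_i\|\ \le\ 3d\eta\,(G+M/\varepsilon)\ \le\ \delta/2\qquad(0\le i<n).
\]
In the preceding epoch, if there is one, $3d\eta(G+M/\varepsilon)$ is at most twice as large. So consecutive points of $u_{-1},u_0,\dots,u_n$ are at most $\delta\le\varepsilon$ apart. Now fix $0\le i<n$.

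First, the projection is nonexpansive and $2\eta\|g_i\|\,\|u_i-u_{i-1}\|\le\delta^2$, so
\begin{equation}\label{eq:one}
\|u_{i+1}-u^\star\|^2\ \le\ \|u_i-\eta g_i-u^\star\|^2\ \le\ \|u_i-u^\star\|^2-2\eta\ip{g_i,u_{i-1}-u^\star}+\tfrac54\delta^2 .
\end{equation}

Second, $v_i$ is independent of $(u_i,u_{i-1})$, and $v_{i-1}$ is independent of $u_{i-1}$. Apply Proposition~\ref{prop:mean} to each of the three terms of $g_i$. It shows that $\E\ip{g_i,u_{i-1}-u^\star}$ is unchanged when $g_i$ is replaced by
\[
F^\varepsilon_{\sigma_i}(u_i)+\big[F^\varepsilon_{\sigma_{i-1}}(u_i)-F^\varepsilon_{\sigma_{i-1}}(u_{i-1})\big].
\]
The first term is within $2\ell\varepsilon$ of $F_{\sigma_i}(u_{i-1})$, and the bracket has norm at most $\ell\varepsilon$. By \eqref{eq:cc},
\begin{equation}\label{eq:two}
\E\ip{g_i,u_{i-1}-u^\star}\ \ge\ \E\,\Delta_{\sigma_i}(u_{i-1})-3\ell D\varepsilon .
\end{equation}

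Third, $\|u_{i-1}-\bar u\|\le(n+1)\varepsilon$ and $\Delta_{\sigma_i}$ is $2G$-Lipschitz, so
\begin{equation}\label{eq:three}
\Delta_{\sigma_i}(u_{i-1})\ \ge\ \Delta_{\sigma_i}(\bar u)-6nG\varepsilon .
\end{equation}

Since $\frac54\delta^2=2\eta\cdot40d^2M^2\eta/\varepsilon^2$, inequalities \eqref{eq:one}--\eqref{eq:three} combine to give
\[
2\eta\big(\E\,\Delta_{\sigma_i}(\bar u)-\beta\big)\ \le\ \E\|u_i-u^\star\|^2-\E\|u_{i+1}-u^\star\|^2 .
\]
Sum over $i=0,\dots,n-1$ and use $\sum_i\Delta_{\sigma_i}=n\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The schedule satisfies $\eta^{t-1}\le2\eta^t$, and both $\varepsilon^t$ and $\beta^t$ are nonincreasing. The epochs with $\beta^t<2M$ are therefore consecutive, and Lemma~\ref{lem:epoch} telescopes over them. Every other epoch has $\Delta(\bar u^t)-\beta^t\le0$. Thus $\sum_{t<T}\eta^t(\E\,\Delta(\bar u^t)-\beta^t)\le D^2/(2n)$. By convexity of $\Delta$,
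\begin{equation}\label{eq:master}
\E\,\Delta(\tilde u^T)\ \le\ \frac{D^2/(2n)+\sum_{t<T}\eta^t\beta^t}{\sum_{t<T}\eta^t}.
\end{equation}
Let $m:=\max\{\varepsilon^0,\eta^0/(\varepsilon^0)^2\}$. The definition of $C$ gives
\[
3\ell D+6nG+40d^2M^2\le\Big(1+\frac3{10}+\frac{10}9\Big)\frac Cn\le\frac{5C}{2n},
\qquad\text{so}\qquad \beta^t\le\frac{5Cm}{2n}(t+1)^{-1/4+\chi}.
\]
Finally, $\sum_{s=1}^T s^{-1+2\chi}\le T^{2\chi}/(2\chi)$ and $\sum_{t<T}\eta^t\ge T\eta^{T-1}=\eta^0T^{1/4+\chi}$. Hence \eqref{eq:master} yields
\[
\E\,\Delta(\tilde u^T)\ \le\ \frac{D^2}{2n\eta^0}\,T^{-1/4-\chi}+\frac{5Cm}{4n\chi}\,T^{-1/4+\chi}\ \le\ R\,T^{-1/4+\chi}.\qedhere
\]
\end{proof}

\begin{remark}
The same proof covers three variants.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The appendix of \cite{MCMSR} works with $\eta^t=\eta^0(t+1)^{-3/4-\chi}$. In that case $\beta^t\le\frac{5Cm}{2n}(t+1)^{-1/4}$, and \eqref{eq:master} gives
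\[
\E\,\Delta(\tilde u^T)\le\Big(\frac{D^2}{2n\eta^0}+\frac{5Cm}{2n}\Big(1+\frac1\chi\Big)\Big)T^{-1/4+\chi}.
\]
The final bound there has $47/4$ in place of $5/2$.
\item Complexity $O(\epsilon^{-4})$ does hold for parameters tuned to the horizon. With $\eta^t\equiv T^{-3/4}$ and $\varepsilon^t\equiv T^{-1/4}$, the right side of \eqref{eq:master} is at most $\frac{D^2+5C}{2n}\,T^{-1/4}$.
\item Deleting the last two terms of $g_i^t$ in \eqref{eq:update} leaves every inequality valid. So Theorem~\ref{thm:main} also holds for zeroth-order gradient descent ascent with reshuffling (SGDA-RR).
\end{enumerate}
\end{remark}

\section{Necessity of the Corrections}\label{app:examples}

All the losses below are affine, so we may take $\ell=1$. We use the schedule of Theorem~\ref{thm:main} with $\eta^0<1/2$.

\subsection{The Sign, the Initial Term and the Size of the Components}

\paragraph{Correction (a).} Let $n=1$, $\X=\{0\}$, $\Y=[0,1]$ and $L=y$, so that $\Delta=1-y$. Without $J$, the iterates are those of \eqref{eq:update} for the loss $-y$, whose gap function is $y$. Theorem~\ref{thm:main}, applied to that loss, shows that $\E\,\Delta(\tilde u^T)\to1$.

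\paragraph{Correction (b).} Let $n=1$, $\X=[0,1]$, $\Y=\{0\}$ and $L=x$, and start at $x=1$. Without (b), the threshold on $T$ for $\epsilon=1/2$ stays bounded as $\eta^0\to0$. But for each fixed $T$, we have $\E\,\Delta(\tilde u^T)\to1$ as $\eta^0\to0$.

\paragraph{The constant $M$ in correction (c).} On the same sets, let $n=2$, $L_1=x+H$ and $L_2=x-H$. None of $M_L,D,G,\ell$ depends on $H$. As $H\to\infty$, the $x$-coordinate of $g_i^t$ is
\[
\frac{dH}{\varepsilon^t}\big[(s_i+s_{i-1})w_i-s_{i-1}w_{i-1}\big]+O(1),
\]
where $s_i$ is the sign in front of $H$ in $L_{\sigma_i^t}$, and $w_i$ is the $x$-coordinate of $v_i^t$. Given the permutations, the bracket is symmetric and almost surely nonzero. So the $x$-coordinate of each new iterate tends to $0$ or to $1$, with probability $1/2$ each. For each fixed $T$ it follows that $\E\,\Delta(\tilde u^T)\to1/2$. Thus $M$ cannot be replaced by $M_L$.

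\subsection{The Exponent and the Dimension}

\begin{proposition}\label{prop:lower}
Let $n=1$, $d\ge2$ and $a:=(d-1)^{-1/2}$. Let $\X=[0,a]^{d-1}$, $\Y=\{0\}$ and $L(x,y)=1+a\ip{\mathbf 1,x}$, so that $D=G=1$ and $M=M_L=2$. There is an absolute constant $c>0$ such that
\[
\liminf_{T\to\infty}\ T^{1/4-\chi}\,\E\,\Delta(\tilde u^T)\ \ge\ c\,d^2\,\frac{\eta^0}{(\varepsilon^0)^2}.
\]
\end{proposition}

A threshold proportional to $\epsilon^{-4}$ would give $\E\,\Delta(\tilde u^T)=O(T^{-1/4})$, so (d) is necessary. For fixed $\eta^0,\varepsilon^0,\chi$, a constant $C'=O(d)$ would bound this lower limit by $O(d)$. So the factor $d^2$ in (c) is necessary too.

We use two standard inequalities for martingale differences $\xi_r$ \cite[Chapter 2]{HH}. Doob's inequality states that $\E\max_s(\sum_{r\le s}\xi_r)^2\le4\sum_r\E\,\xi_r^2$. Burkholder's inequality, followed by Minkowski's, gives $\|\sum_r\xi_r\|_{L^4}^2\le\kappa\sum_r\|\xi_r\|_{L^4}^2$ for an absolute constant $\kappa$.

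\begin{proof}
Each epoch is a single step, so we write $u_k,v_k,g_k,\eta_k,\varepsilon_k$ for $u_0^k,v_0^k,g_0^k,\eta^k,\varepsilon^k$. Fix one coordinate of $x$, and let $z_k,w_k,\gamma_k$ be that coordinate of $u_k,v_k,g_k$. Then $z_{r+1}=\proj_{[0,a]}(z_r-\eta_r\gamma_r)$, where
\[
\gamma_r=a+2\zeta_r(\varepsilon_r)-\zeta_{r-1}(\varepsilon_r),\qquad
\zeta_r(\varepsilon):=\frac d\varepsilon L(u_r)w_r+d\ip{\nabla L,v_r}w_r-a .
\]
Each $\zeta_r(\varepsilon)$ has mean zero given the directions drawn before $v_r$.

Asymptotic notation refers to $k\to\infty$ with the problem fixed. Put $\tau:=\sqrt d\,\eta_k/\varepsilon_k$, and let $N$ be an integer of order $k^{1/2}$, chosen below. Uniformly for $k-N\le s\le k$,
\begin{equation}\label{eq:window}
W_s:=-\sum_{r=s}^{k-1}\eta_r\gamma_r=-a\sum_{r=s}^{k-1}\eta_r-\sum_{r=s}^{k-1}\xi_r+O(\tau).
\end{equation}
Here $\xi_r:=2\eta_r\zeta_r(\varepsilon_r)-\eta_{r+1}\zeta_r(\varepsilon_{r+1})$ are martingale differences, and $O(\tau)$ accounts for two boundary terms.

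On this window, $\xi_r=\tau(\sqrt d\,L(u_r)w_r+o(1))$ uniformly. Also $1\le L(u_r)\le2$, $\E w_r^2=1/d$ and $\E w_r^4\le3/d^2$. So for large $k$ we have $\|\xi_r\|_{L^2}\ge\tau/2$ and $\|\xi_r\|_{L^4}\le3\tau$. The sum $Z:=\sum_{r=k-N}^{k-1}\xi_r$ has mean zero. By the inequalities of H\"older and Burkholder,
\[
\E(-Z)^+=\frac12\|Z\|_{L^1}\ \ge\ \frac{\|Z\|_{L^2}^3}{2\|Z\|_{L^4}^2}\ \ge\ 2c_0\tau\sqrt N
\]
for an absolute constant $c_0>0$. Choose $N:=\lceil(c_0\tau/(a\eta_k))^2\rceil$, which is of order $k^{1/2}$, and let $W^*:=\max_s|W_s|$. Note that $\tau^2/\eta_k$ is of order $k^{-1/4+\chi}$. From \eqref{eq:window} and Doob's inequality,
\begin{equation}\label{eq:moments}
\E\,W_{k-N}^+\ge(c_0^2-o(1))\frac{\tau^2}{a\eta_k},\qquad
\E(W^*)^2=O(N^2\eta_k^2+N\tau^2)=O(k^{-1/2+2\chi})=o\Big(\frac{\tau^2}{\eta_k}\Big).
\end{equation}

We claim that $z_k\ge W_{k-N}^+-2(W^*)^2/a$. If $W^*>a/2$, the right side is negative, so assume $W^*\le a/2$. The projection lowers the coordinate only when it returns $a$. If $z_s<a$ for all $k-N<s\le k$, then $z_k\ge z_{k-N}+W_{k-N}\ge W_{k-N}$. Otherwise the last $s\le k$ with $z_s=a$ gives $z_k\ge a+W_s\ge a/2\ge W_{k-N}$. Since also $z_k\ge0$, the claim follows.

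Take expectations, apply \eqref{eq:moments}, and sum over the $d-1$ coordinates. As $\Delta(u)=a\ip{\mathbf 1,x}$,
\[
\E\,\Delta(u_k)\ \ge\ (c_0^2-o(1))\,d(d-1)\,\frac{\eta^0}{(\varepsilon^0)^2}\,(k+1)^{-1/4+\chi}.
\]
The function $\Delta$ is linear and nonnegative on the feasible set. The output $\tilde u^T$ is an average of $u_1,\dots,u_T$ in which the weight of any fixed initial segment tends to zero. This proves the proposition with $c=c_0^2/2$.
\end{proof}

\end{document}
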